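# Detectability with fading observer gains in a non-uniform setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an observer can perform when its gain must tend to zero at a prescribed speed. For linear systems on the half-line whose growth and observability bounds deteriorate at most subexponentially, we compute the best error exponent that exponentially fading gains reach with arbitrarily small non-uniformity. The formula holds in every dimension and involves only exterior powers of the transition matrix. For bounded coefficients we obtain a min–max formula for every subexponential fading profile.

We then find the critical speed of fading for two classes of i.i.d. switched plants, with bounded, uniformly observable outputs and gains that may depend on the whole realization. For a class of absolutely continuous laws, gains of order $\log\log t/t$ bring the top exponent arbitrarily close to the mean of the spectrum, while gains of smaller order cannot lower it at all. For bounded diagonal modes with distinct exponents, the optimum under gains of order $t^{-p}$ is an explicit staircase in $p$, away from its jump points.

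## 1. Introduction

An observer corrects its estimate of the state by injecting the output error through a gain $L(t)$. Since Kalman's work [14], observability has been used to produce gains that make the error decay exponentially, and these gains normally stay active forever. Huerta and Monzón [10] study observability and detectability for systems whose estimates deteriorate with the initial time. Their gains are required to *fade*: $\|L(t)\|\le \mathcal Le^{-\ell|t|}$. They show that injections which fade fast enough preserve non-uniform complete observability. They also deduce observability from detectability by such a gain, for plants that are stable in backward time.

This raises a prior question: **which unstable plants can a fading gain detect, and how fast may it fade?** A fading gain cannot change the growth rate of the determinant, and for this reason the hypotheses of the main theorem of [10] cannot hold together (Remark 1). We identify all the remaining obstructions.

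The closest earlier results concern unstructured perturbations. Izobov determined how far exponentially decaying perturbations can *raise* the top Lyapunov exponent [11]. The opposite problem, for uniformly small perturbations, was solved by Izobov in dimension two and by Sergeev in dimension three [11, 17]. Izobov and Il'in built systems with positive exponents for which an exponentially decaying perturbation produces $n-1$ negative exponents [12], or a vanishing perturbation produces $n$ [13]; see also [2]. For cocycles, Bochi and Viana [5] and Bochi [3] showed that small perturbations equalize exponents in the absence of domination. We know of no earlier formula for how far the growth can be lowered when the speed of decay is prescribed.

Our main result, Theorem 2, gives such a formula under subexponential non-uniformity of growth and observability. It concerns the error exponent attainable with arbitrarily small non-uniformity. The only obstructions are time windows, of length proportional to their starting time, on which some $k$-dimensional volume cannot be cancelled. For exponentially fading gains, these are the windows on which $\log\|\wedge^k\Phi\|$ is almost additive.

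For the two classes of random plants in Theorems 3 and 4, we locate the critical speed of fading, and the lower bounds hold whatever non-uniformity is allowed. For example, a certain unstable planar plant with one output is detectable with a gain $O(t^{-3.60})$ and with no gain $O(t^{-3.61})$.

All our gains are measurable and may use future values of the coefficients. For general plants we do not compute the optimum at one fixed exponential fading rate, or at one fixed non-uniformity.

### 1.1. Organization and notation

Section 2 contains the hypotheses and two tools, and Section 3 defines fading gains and rigid windows. Section 4 shows that feedback cannot reduce volume growth on rigid windows. Section 5 proves the main result, Section 6 treats random plants, and Section 7 passes to stabilization.

Throughout, $n\ge2$ and norms are Euclidean. The singular values of $Y$ are $\mathfrak s_1\ge\dots\ge\mathfrak s_n$. For $0<k<n$, the two largest singular values of $\wedge^kY$ are $\mathfrak s_1\cdots\mathfrak s_k$ and $\mathfrak s_1\cdots\mathfrak s_{k-1}\mathfrak s_{k+1}$, and its singular vectors can be chosen decomposable. Hence
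$$\mathfrak s_2(\wedge^kY)^2\le\|\wedge^{k-1}Y\|\,\|\wedge^{k+1}Y\|.\tag{1.1}$$
If the decomposable $k$-vectors $v,\xi$ represent subspaces $E,F^\perp$ and $Y$ is invertible, then $\langle\xi,\wedge^kYv\rangle=0$ exactly when $YE\cap F\ne\{0\}$.

## 2. Preliminaries

Consider
$$\dot x=A(t)x,\qquad y=C(t)x,\qquad x\in\mathbb R^n,\quad t\ge0,$$
with $A$ locally integrable and $C$ measurable. A *gain* is a measurable, locally bounded matrix function $L$. We write $\Phi_L$ for the transition matrix of the error system $\dot e=(A-LC)e$, and $\Phi=\Phi_0$. The observability Gramian is
$$M(s,t)=\int_s^t\Phi^T(u,s)C^T(u)C(u)\Phi(u,s)\,du .$$

We assume the following subexponential forms of non-uniform bounded growth and non-uniform complete observability.

**(H1)** There are $a>0$ and a nondecreasing function $K\ge1$ with $\log K(t)=o(t)$ such that $\|\Phi(t,s)\|\le K(s)e^{a|t-s|}$ and $\|C(t)\|\le K(t)$.

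**(H2)** For every $\nu>0$, we have $M(t,t+\nu t)\ge e^{-\nu t}I$ for all large $t$.

Both hold for uniformly completely observable systems with bounded coefficients. By Gronwall's inequality,
$$\|\Phi_L(t,s)\|\le K(s)e^{(a+1)|t-s|}\quad\text{if }K^2\|L\|\le1\text{ between }s\text{ and }t.\tag{2.1}$$

The first lemma is a quantitative form of the local attainability argument of Popova and Tonkov; see [15].

**Lemma 1.** *Let $s<t$, $H=K(t)e^{(a+1)(t-s)}$ and $\hat C(u)=C(u)\Phi(u,s)$. Consider the identity*
$$\Phi_L(t,s)=\Phi(t,s)\Big(I+\int_s^tG(u)\hat C(u)\,du\Big).\tag{2.2}$$

*(a) If $K^2\|L\|\le1$ on $[s,t]$, then (2.2) holds for some $G$ with $\|G(u)\|\le H^2\|L(u)\|$.*

*(b) If $G$ is bounded and measurable and $\int_s^t\|G\hat C\|\le\frac12$, then (2.2) holds for some $L$ with $\|L(u)\|\le2H\|G(u)\|$.*

*(c) If $r:=2H^5\|M(s,t)^{-1}\|\,\|Z\|\le1$, then $\Phi_L(t,s)=\Phi(t,s)(I+Z)$ for some $L$ with $\|L\|\le r$.*

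*Proof.* For (a), variation of constants gives $G(u)=-\Phi(s,t)\Phi_L(t,u)L(u)$.

For (b), put $V(u)=I+\int_u^tG\hat C$ and $L(u)=-\Phi(u,s)V(u)^{-1}G(u)$. Then $Y(u)=\Phi(t,s)V(u)\Phi(s,u)$ satisfies $Y'=-Y(A-LC)$ and $Y(t)=I$. Thus $Y(s)=\Phi_L(t,s)$.

For (c), apply (b) to $G=ZM(s,t)^{-1}\hat C^T$, using $\|\hat C\|\le H^2$ and $t-s\le H$. ∎

**Lemma 2.** *If $f:\mathbb R^N\to\mathbb R$ is affine in each variable and has no zero in $[-r,r]^N$, then $|f(z)|\le|f(0)|\prod_i(1+|z_i|/r)$ for all $z$.*

*Proof.* We may assume $f>0$ on the cube. Write $f=\sum_Sf_S\prod_{i\in S}z_i$, and let $\epsilon$ be a uniformly random vector of signs. Then
$$r^{|S|}|f_S|=\Big|\mathbb E\Big[f(r\epsilon)\prod_{i\in S}\epsilon_i\Big]\Big|\le\mathbb Ef(r\epsilon)=f(0).$$
Summing over $S$ gives the claim. ∎

## 3. Non-uniform framework for fading gains

A *scale* is one of the following families $(\rho_c)_{c\ge1}$.

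- **Exponential scale:** $\rho_c(t)=ce^{-t/c}$.
- **Scale of a profile:** $\rho_c=c\rho$, where the *profile* $\rho$ is positive and nonincreasing, $\rho(t)\to0$, and $\log\rho(t)=o(t)$. For these scales we assume that $K$ is bounded.

A gain is *admissible* if $\|L\|\le\rho_c$ for some $c$. Thus the admissible gains are, respectively, all exponentially fading gains and all gains $O(\rho)$. Both kinds of scale have these properties:

**(S1)** For all $c,N\ge1$ there is $c'$ with $NK(t+1)^N\rho_c(t)\le\rho_{c'}(t)$. In particular, the left side tends to zero.

**(S2)** For every $\nu>0$ there is $c$ with $\rho_c(t)\ge e^{-\nu t}$.

**Definition 1.** The *optimal exponent* $\Lambda$ is the infimum of the numbers $\lambda$ such that, for every $\delta>0$, there are an admissible gain $L$ and a constant $D$ with
$$\|\Phi_L(t,s)\|\le De^{\delta s}e^{\lambda(t-s)},\qquad t\ge s\ge0.\tag{3.1}$$
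We write $\Lambda_{\exp}$ or $\Lambda(\rho)$ to specify the scale.

Inequality (3.1), with some $\lambda<0$ and some $\delta$, is the non-uniform exponential detectability (NUED) of [10], restricted to the half-line. Whatever $\delta$ is, (3.1) implies
$$\chi(L):=\limsup_{t\to\infty}\tfrac1t\log\|\Phi_L(t,0)\|\le\lambda .$$

**Remark 1.** Liouville's formula reads
$$\det\Phi_L(t,0)=\det\Phi(t,0)\exp\Big(-\int_0^t\operatorname{tr}LC\Big).\tag{3.2}$$
The hypotheses of [10, Theorem 9] give $\|\Phi(0,t)\|=O(e^{-(\alpha-\mu)t})$ with $\alpha>\mu$, and they make $LC$ integrable. Hence $\det\Phi_L(t,0)\to\infty$, which contradicts the NUED hypothesis of the same theorem.

**Definition 2.** A set $\mathcal S$ of invertible matrices is *$k$-rigid* if there are unit decomposable $k$-vectors $v,\xi$ such that $\langle\xi,\wedge^kYv\rangle\ne0$ for all $Y\in\mathcal S$. Otherwise it is *$k$-flexible*.

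Every such set is $n$-rigid. Flexibility is preserved by enlarging the set, and by multiplying it on either side by a fixed invertible matrix.

A *window* is an interval $J=[s,t]$ with integer endpoints. We put
$$\mathcal S_c(J)=\{\Phi_L(t,s):\ \|L\|\le\rho_c\text{ on }J\}.$$

**Definition 3.** A sequence of windows $J_j=[s_j,t_j]$ is *long* if $s_j\to\infty$ and $1<\inf t_j/s_j\le\sup t_j/s_j<\infty$. It is *$k$-rigid* if, for every $c$, the set $\mathcal S_c(J_j)$ is $k$-rigid for all large $j$.

Finally, let $g_k(s,t)=\log\|\wedge^k\Phi(t,s)\|$, and define the *defect*
$$\Delta_k([s,t])=\max_{s\le u\le u'\le t}\big(g_k(s,u)+g_k(u,u')+g_k(u',t)-g_k(s,t)\big)\ge0 .$$
Uniformly bounded defect is essentially the strong fast invertibility studied in [16].

## 4. Conservation of volume growth under output feedback

**Theorem 1.** *Assume (H1)–(H2), and let $(J_j)$ be a $k$-rigid long sequence. Then $\Delta_k(J_j)=o(t_j)$, and every admissible gain satisfies*
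$$\log\|\wedge^k\Phi_L(t_j,s_j)\|\ge g_k(s_j,t_j)-o(t_j).$$

*Proof.* Let $\|L\|\le\rho_{c_0}$ and fix a small $\nu>0$. By (S1) and (S2), choose $c$ such that
$$\rho_c(u)\ge e^{-\nu u},\qquad\rho_c(u)\ge2(1+1/\nu)\big(e^{a+1}K(u+1)\big)^3\rho_{c_0}(u).\tag{4.1}$$
Let $J=[s,t]$ be $J_j$ for a large $j$, and let $v,\xi$ witness the rigidity of $\mathcal S_c(J)$. The constants in $O(\nu t)$ below depend only on $n$ and $a$.

*Step 1.* We show that
$$\log|\langle\xi,\wedge^k\Phi(t,s)v\rangle|\ge g_k(s,t)+\Delta_k(J)-O(\nu t).\tag{4.2}$$
Let $u,u'$ attain the defect. Put $u_0=s$ and $u_3=t-\nu t$. Since $t-s\ge4\nu t$ for small $\nu$, we can choose $u_1,u_2$ within $3\nu t$ of $u,u'$ so that $u_{i+1}-u_i\ge\nu t$.

On each interval $[u_i,u_i+\nu t]$, the quantities in Lemma 1 satisfy $H\le e^{(a+2)\nu t}$ and, by (H2), $\|M^{-1}\|\le e^{\nu t}$. By Lemma 1(c), the matrix
$$Y(Z)=\Phi(t,u_3)(I+Z_3)\Phi(u_3,u_2)(I+Z_2)\Phi(u_2,u_1)(I+Z_1)\Phi(u_1,u_0)(I+Z_0)$$
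belongs to $\mathcal S_c(J)$ whenever all entries of the $Z_i$ have modulus at most $e^{-(5a+13)\nu t}$.

The function $f(Z)=\langle\xi,\wedge^kY(Z)v\rangle$ is affine in each of these $4n^2$ entries. Lemma 2 therefore gives $|f(Z)|\le e^{O(\nu t)}|f(0)|$ whenever all four matrices $I+Z_i$ are orthogonal.

The orthogonal group acts transitively on unit decomposable $k$-vectors. We can thus choose the $I+Z_i$ to align $v$, the top singular vectors of the three middle factors, and $\wedge^k\Phi(t,u_3)^T\xi$. For this choice,
$$\log|f(Z)|=\log|\wedge^k\Phi(t,u_3)^T\xi|+\sum_{i=1}^3g_k(u_{i-1},u_i).$$
By (H1), the first term is $O(\nu t)$, and moving an endpoint by at most $3\nu t$ changes $g_k$ by $O(\nu t)$. This proves (4.2). Its left side is at most $g_k(s,t)$, so $\Delta_k(J)=O(\nu t)$.

*Step 2.* On each $[i,i+1]\subset J$, let $G_i$ be the kernel that Lemma 1(a) associates with $L$. For $z_i\in\mathbb R^n$, replace $G_i$ by $(I+\operatorname{diag}z_i)G_i$ in the right side of (2.2). Let $Y(z)$ be the ordered product of the resulting matrices. Then $Y(0)=\Phi_L(t,s)$ and $Y(-1,\dots,-1)=\Phi(t,s)$.

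If all coordinates of $z$ lie in $[-1/\nu,1/\nu]$, then Lemma 1(b) applies for large $j$, by (S1). By (4.1), it gives $Y(z)\in\mathcal S_c(J)$. Each coordinate enters affinely in just one row of one factor $I+\int G\hat C$, so $\langle\xi,\wedge^kY(z)v\rangle$ is affine in it. Lemma 2 yields
$$|\langle\xi,\wedge^k\Phi(t,s)v\rangle|\le(1+\nu)^{n(t-s)}\|\wedge^k\Phi_L(t,s)\|.$$
Combine this with (4.2), and let $j\to\infty$ and then $\nu\to0$. ∎

For exponential fading, the condition on the defect is also sufficient.

**Proposition 1.** *Under (H1)–(H2), a long sequence is $k$-rigid for the exponential scale if and only if $\Delta_k(J_j)=o(t_j)$.*

*Proof.* Only sufficiency remains. Let $J=[s,t]$ and $\Delta=\Delta_k(J)$. For $s\le u\le u'\le t$,
$$g_k(s,u)+g_k(u,u')\le g_k(s,t)-g_k(u',t)+\Delta\le g_k(s,u')+\Delta .$$
The generators of $\wedge^k\Phi_L$ and $\wedge^k\Phi$ differ by at most $k\|LC\|$ in norm. Put
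$$y(u)=e^{-g_k(s,u)}\|\wedge^k\Phi_L(u,s)-\wedge^k\Phi(u,s)\|.$$
Variation of constants gives $y(u')\le ke^{\Delta}\int_s^{u'}\|LC\|(1+y)$. For $\|L\|\le\rho_c$, it follows that
$$y(t)\le\exp\big(k\,c\,t\,K(t)\,e^{\Delta-s/c}\big)-1 .$$
This tends to zero along the sequence. Once it is less than $1$, the top singular vectors of $\wedge^k\Phi(t,s)$ witness rigidity. ∎

## 5. Main result: the optimal exponent of a fading observer

We need to turn flexibility into decay. The cancellation in the next proof is that of Bochi and Viana [5], in the form of [3, Lemma 3.7]. The idea of flattening the graph of volume growth one vertex at a time appears in [3, 4]. Here the flexible indices may change arbitrarily from one factor to the next.

**Lemma 3.** *For every $\epsilon>0$ there is $q=q(n,\epsilon)$ with the following property. Let $R\ge2$. Let $\mathcal S_1,\dots,\mathcal S_N$ be sets of invertible matrices all of whose exterior powers have norm at most $R$, and let $X_i\in\mathcal S_i$. Suppose that, for each $i$ and $1\le k\le n$, either $\|\wedge^kX_i\|\le1$ or $\mathcal S_i$ is $k$-flexible. Then there are $Y_i\in\mathcal S_i$ with*
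$$\|Y_N\cdots Y_1\|\le R^{\epsilon N+q}.$$

*Proof.* Consider vectors $\omega=(\omega_0,\dots,\omega_n)\in[0,1]^{n+1}$ with $\omega_0=\omega_n=0$. Call $\omega$ *attainable* if there is $q$ such that, for all data as in the statement and of any length $N\ge0$, one can choose $Y_i\in\mathcal S_i$ with $Y_i\ne X_i$ for at most $q$ indices and
$$\|\wedge^l(Y_N\cdots Y_1)\|\le R^{\omega_lN+q},\qquad0\le l\le n .$$
No set is $n$-flexible, so $(0,1,\dots,1,0)$ is attainable.

Let $\omega$ be attainable, let $0<k<n$, and suppose that $\bar\omega:=(\omega_{k-1}+\omega_{k+1})/2<\omega_k$. We claim that $\omega$ remains attainable, with constant $3q+3$, when $\omega_k$ is replaced by
$$\omega_k'=\tfrac23\omega_k+\tfrac13\bar\omega .$$
Put $m=\lfloor N/3\rfloor$.

*Case 1: some $\mathcal S_i$ with $m<i\le N-m$ is $k$-flexible.* Apply the attainability of $\omega$ to the factors before $i$ and to those after $i$. This gives products $P$ and $Q$, each with at least $m$ factors. Let $v$ be a top left singular vector of $\wedge^kP$, and $\xi$ a top right singular vector of $\wedge^kQ$, both decomposable. Choose $Y_i$ with $\langle\xi,\wedge^kY_iv\rangle=0$.

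Split off the leading rank-one parts of $\wedge^kP$ and $\wedge^kQ$. Their joint contribution to the product vanishes, so (1.1) gives
$$\begin{aligned}\|\wedge^k(QY_iP)\|&\le R\big(\|\wedge^kQ\|\,\mathfrak s_2(\wedge^kP)+\mathfrak s_2(\wedge^kQ)\,\|\wedge^kP\|\big)\\&\le2R^{\,\omega_kN-(\omega_k-\bar\omega)m+2q+1}\le R^{\,\omega_k'N+2q+3}.\end{aligned}$$

*Case 2: there is no such index.* Apply attainability separately to the first $m$ factors, the last $m$, and those in between. In the middle block, all but $q$ factors have $\|\wedge^kY_i\|\le1$. The whole product is therefore bounded in $\wedge^k$ by $R^{2m\omega_k+3q}\le R^{\omega_k'N+3q}$.

In both cases the bounds for $l\ne k$ follow from submultiplicativity, and at most $3q+1$ factors are changed. This proves the claim.

The closure of the attainable set is compact, and by continuity it is stable under the same replacements. A point of it that minimizes $\sum\omega_l$ must satisfy $2\omega_k\le\omega_{k-1}+\omega_{k+1}$ for all $0<k<n$. A nonnegative convex sequence that vanishes at both ends is zero. Hence some attainable vector has $\omega_1\le\epsilon$. ∎

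**Theorem 2.** *Assume (H1)–(H2). For the exponential scale, and for the scale of any profile when $K$ is bounded,*
$$\Lambda=\sup\Big\{\limsup_{j\to\infty}\frac{\log\|\wedge^k\Phi(t_j,s_j)\|}{k\,(t_j-s_j)}\ :\ 1\le k\le n,\ (J_j)\text{ long and }k\text{-rigid}\Big\}.\tag{5.1}$$
*For the exponential scale, "$k$-rigid" can be replaced by "$\Delta_k(J_j)=o(t_j)$". In particular, $\Lambda_{\exp}$ is the same for all outputs satisfying (H1)–(H2).*

*Proof.* Let $\Theta$ be the right side of (5.1). By (H1), $|\Theta|\le a$.

*Lower bound.* If an admissible gain satisfies (3.1), Theorem 1 gives
$$g_k(s_j,t_j)\le k\delta s_j+k\lambda(t_j-s_j)+o(t_j)$$
along every $k$-rigid long sequence. The ratio $s_j/(t_j-s_j)$ is bounded and $\delta$ is arbitrary. Hence $\Theta\le\Lambda$.

*Upper bound.* Fix $\theta>\Theta$ and $0<\delta\le\epsilon$. Take $N\ge1$ with $q(n,\epsilon)\le\epsilon N$, and put $b=n(2a+2)$ and $\lambda=\theta+2b\epsilon$. Choose $\eta>0$ such that
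$$2N\eta\le1,\qquad4N\eta\,(a+1+|\lambda|)\le\delta/2 .$$

There are $c$ and an integer $T_0$ such that every window $[s,t]$ with $s\ge T_0$ and $1+\eta/2\le t/s\le2$ satisfies, for each $k$,
$$g_k(s,t)\le k\theta(t-s)\quad\text{or}\quad\mathcal S_c([s,t])\text{ is }k\text{-flexible}.\tag{5.2}$$
Indeed, otherwise take a counterexample with $c=T_0=j$ for each $j$, and pass to a subsequence with constant $k$. This is a $k$-rigid long sequence, and it forces $\Theta\ge\theta$.

Enlarge $T_0$ so that $\eta T_0\ge1$, and so that $K(2t)\le e^{\eta t}$ and $K(t)^2\rho_c(t)\le1$ for $t\ge T_0$. Define
$$\tau_i=\lceil\eta T_i\rceil,\qquad T_{i+1}=T_i+N\tau_i\le(1+2N\eta)T_i .$$
The block $[T_i,T_{i+1}]$ consists of $N$ windows $J$ of length $\tau_i$, and (5.2) applies to each of them.

Apply Lemma 3 to the sets $e^{-\theta\tau_i}\mathcal S_c(J)$, with distinguished elements given by $L=0$. By (2.1) we may take $R=e^{b\tau_i}$. We obtain a gain on the block with $\|L\|\le\rho_c$ and
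$$\|\Phi_L(T_{i+1},T_i)\|\le e^{\lambda(T_{i+1}-T_i)}.$$
Concatenate these gains, with $L=0$ before $T_0$.

An interval $[s,t]$ with $s\ge T_0$ consists of complete blocks and at most two further pieces, each of length at most $2N\eta t$. Using (2.1) on these pieces,
$$\|\Phi_L(t,s)\|\le K(t)^2e^{\delta t/2}e^{\lambda(t-s)}\le De^{\delta s}e^{(\lambda+\epsilon)(t-s)}.$$
Enlarging $D$ covers $s<T_0$. Thus $\Lambda\le\theta+(2b+1)\epsilon$, which proves (5.1). The last assertions follow from Proposition 1. ∎

For a Lyapunov regular plant with exponents $\lambda_1\ge\dots\ge\lambda_n$, write $\bar\lambda_k=(\lambda_1+\dots+\lambda_k)/k$.

**Corollary 1.** *Suppose in addition that $A$ is bounded and Lyapunov regular. Then $\Lambda=\bar\lambda_k$, where $k$ is the least index for which a $k$-rigid long sequence exists. Moreover, $\Lambda_{\exp}=\lambda_1$.*

*Proof.* A normal fundamental matrix has the form $S(t)\operatorname{diag}(e^{\lambda_it})$ with $\|S(t)\|\le e^{o(t)}$. Regularity gives $|\det S(t)|=e^{o(t)}$, so also $\|S(t)^{-1}\|\le e^{o(t)}$. Hence $g_k(u,u')=k\bar\lambda_k(u'-u)+o(t)$ uniformly for $u\le u'\le t$. Apply Theorem 2, noting that $\bar\lambda_k$ is nonincreasing in $k$. ∎

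Thus, for regular plants, only $n$ values of the optimum are possible, whatever the profile. For irregular plants, even exponentially fading gains can succeed.

**Example 1.** Choose a measurable $\phi:(0,\infty)\to\{\pm1\}$ with $\phi(100t)=\phi(t)$ that takes each value on a subset of positive measure of every interval. Arrange that $\phi=1$ on $[1,10)$ and $\phi=-1$ on $[10,100)$, outside a set of measure $\frac12$. Let $A=\operatorname{diag}(\phi-\frac12,-\phi-\frac12)$.

Since $\int_0^{10}\phi\ge7$ and $\int_0^{100}\phi\le-79$, every nonzero solution has Lyapunov exponent at least $\frac15$. On the other hand, $g_1(s,t)=|\int_s^t\phi|-(t-s)/2$, and the primitive of $\phi$ is monotone on no interval. So $\Delta_1$ is positive on every nondegenerate real interval. It is also continuous in the endpoints, and $\Delta_1(100J)=100\Delta_1(J)$. By compactness, no long sequence has $\Delta_1(J_j)=o(t_j)$. Only $k=2$ contributes to (5.1), and $\Lambda_{\exp}=-\frac12$ for every output satisfying (H1)–(H2).

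## 6. Critical fading for randomly switched plants

In this section $A(t)=A_j$ on $[j,j+1)$, where the $A_j$ are bounded, independent and identically distributed. Put $X_j=e^{A_j}$. By Oseledets' theorem [1], almost every realization is Lyapunov regular, and $t^{-1}\log\mathfrak s_i(\Phi(t,0))$ converges to a constant $\lambda_i$.

A *sensor* is a bounded measurable $C$ such that $M(t,t+\sigma)\ge\vartheta I$ for some integer $\sigma$, some $\vartheta>0$ and all $t$. Sensors and gains may depend on the realization. We use the profile
$$\psi(t)=\frac{\log\log t}{t}\quad(t\ge16),\qquad\psi(t)=\psi(16)\quad(t<16).$$

### 6.1. A criterion for flexibility

For small $r>0$, define
$$\mathcal P_r([s,t])=\{(I+Z_t)X_{t-1}(I+Z_{t-1})\cdots X_s(I+Z_s):\ \|Z_j\|\le r\}.$$

**Lemma 4.** *Let $d,\gamma>0$. Suppose that for every small $r$ there is an integer $w\ge1$ such that $\mathcal P_r([0,w])$ is $k$-flexible with probability at least $\gamma wr^d$. Then almost surely, for every sensor and every profile $\rho$ with $\psi^{1/d}=O(\rho)$, no long sequence is $k$-rigid.*

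*Proof.* A window $J$ contains $\lfloor|J|/w\rfloor$ independent windows of length $w$. Hence $\mathcal P_r(J)$ is $k$-rigid with probability at most $\exp(1-\gamma r^d|J|)$.

Fix a rational $\eta\in(0,\frac14)$, and put $T_i=\lceil(1+\eta)^i\rceil$ and $r_i=b\,\psi(T_{i+2})^{1/d}$. For large $i$,
$$r_i^d(T_{i+1}-T_i)\ge\tfrac12b^d\eta\log i .$$
If $b$ is large, the Borel–Cantelli lemma shows that almost surely $\mathcal P_{r_i}([T_i,T_{i+1}])$ is $k$-flexible for all large $i$.

Group the factors into consecutive intervals $[u,u+\sigma)$. On each, the perturbation replaces $\Phi(u+\sigma,u)$ by $\Phi(u+\sigma,u)(I+O(r_i))$. By Lemma 1(c), there is $c$ such that, for all large $i$,
$$\Phi(T_{i+2},T_{i+1})\,\mathcal P_{r_i}([T_i,T_{i+1}])\subset\mathcal S_c([T_i,T_{i+2}]).$$
Given a long sequence, take $\eta$ so small that all its late windows contain some $[T_i,T_{i+2}]$. ∎

Flexibility involves all pairs of subspaces, and the next lemma reduces it to one pair. Say that an invertible matrix $P$ has an *$r$-gap* if $\mathfrak s_{k+1}(P)\le r^2\mathfrak s_k(P)$. In that case, let $E(P)$ be the span of its first $k$ left singular vectors, and $F(P)$ the span of its last $n-k$ right singular vectors.

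**Lemma 5.** *Let $r<\frac13$, and suppose that $P=\Phi(w,0)$ and $Q=\Phi(3w,2w)$ have $r$-gaps. If $YE(P)\cap F(Q)\ne\{0\}$ for some $Y\in\mathcal P_r([w,2w])$, then $\mathcal P_{3r}([0,3w])$ is $k$-flexible.*

*Proof.* Let $E,F$ have dimensions $k,n-k$. Work in the singular bases of $P$. Let the columns of $V=\binom{V_1}{V_2}$ be an orthonormal basis of $E$, and write the $k\times k$ block as $V_1=OS$, with $O$ orthogonal and $S\ge0$.

For $Z=r\binom O0V^T$, the plane $(I+Z)E$ is the graph of a map of norm at most $1/r$ over the first $k$ coordinates. Its image under $P$ is the graph over $E(P)$ of a map of norm at most $r$. A shear $I+Z'$ with $\|Z'\|\le r$ takes this graph onto $E(P)$.

Thus an element of $\mathcal P_r([0,w])$ maps $E$ onto $E(P)$. The same argument for $Q^T$ and $F^\perp$ gives an element of $\mathcal P_r([2w,3w])$ that maps $F(Q)$ onto $F$. Compose these two matrices with $Y$. ∎

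### 6.2. Absolutely continuous modes: an iterated logarithm

**Theorem 3.** *Let $\Omega\subset M_n(\mathbb R)$ be a compact convex set with a scalar matrix in its interior, such that all eigenvalues of its elements satisfy $|\operatorname{Im}z|<\pi$. Suppose that $A_0$ has a density that lies between two positive constants on $\Omega$ and vanishes elsewhere. Then $\lambda_1>\bar\lambda_n=\frac1n\mathbb E\operatorname{tr}A_0$, and almost surely, for every sensor:*

*(a) $\Lambda(\psi)=\bar\lambda_n$, and no gain tending to zero has $\chi(L)<\bar\lambda_n$;*

*(b) every gain with $\|L\|=o(\psi)$ has $\chi(L)\ge\lambda_1$.*

*In particular, if $\bar\lambda_n<0\le\lambda_1$, the system is NUED with a gain $O(\log\log t/t)$ and with no gain $o(\log\log t/t)$.*

For example, $A_0$ can be $\mu I$ plus a matrix with independent entries uniform in $[-\frac1n,\frac1n]$. The last statement then applies for an interval of values of $\mu$.

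*Proof.* The exponential map is a diffeomorphism near $\Omega$. So $X_0$ has a bounded, compactly supported density, which is bounded below near some $e^\mu I$. The Gol'dsheid–Margulis theorem [9] says that a compactly supported law generating a Zariski dense subgroup of $GL_n(\mathbb R)$ has simple Lyapunov spectrum. Hence $\lambda_1>\dots>\lambda_n$.

The density of $e^{-\mu}X_0$ dominates a continuous nonnegative function that is positive on a symmetric open neighbourhood $U$ of $I$. The $m$-fold convolution of this function is continuous and positive on $U^m$, and $U^m\supset SO(n)$ for some $m$. Fix such an $m$. Then:

**(∗)** The law of $\Phi(m,0)$ dominates a positive multiple of a compactly supported probability $\varpi$ on $GL_n(\mathbb R)$ that is invariant under left and right multiplication by $SO(n)$.

*Part (a).* Fix $0<k<n$ and unit decomposable $k$-vectors $v,\xi$. We claim that, for small $r$,
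$$\mathbb P\big(\langle\xi,\wedge^kYv\rangle\ne0\text{ for all }Y\in\mathcal P_r([0,Nm])\big)\le(1-\gamma r)^N,\tag{6.1}$$
with $\gamma>0$ independent of $v,\xi,r,N$.

Let $\mathcal Q=\Omega^m$, and regard $f=\langle\xi,\wedge^k\Phi(Nm,0)v\rangle$ as a function of $(x_1,\dots,x_N)\in\mathcal Q^N$. Put
$$B(x)=\{y\in\mathcal Q:\ |y-x|\le h\operatorname{diam}\mathcal Q\}.$$
Here $h$ is a fixed small multiple of $r$, chosen so that replacing each $x_l$ by a point of $B(x_l)$ gives an element of $\mathcal P_r([0,Nm])$. Let $U_i^\pm$ be the set where $\pm f$ stays positive under all such replacements of $x_1,\dots,x_i$.

Fix all variables except $x_{i+1}$. Let $S\subset\mathcal Q$ be the corresponding section of $U_i^+$, and let $D=\mathcal Q\setminus S$. The set $D$ is compact and contains $\{f\le0\}$.

As a function of the transition matrix $P$ of this block, $f=\langle\xi',\wedge^kPv'\rangle$ with $\xi'$ decomposable. Since $0<k<n$, some rotation sends $\xi'$ to $-\xi'$. Thus $f$ is symmetrically distributed under $\varpi$. By (∗) and the density bounds, the normalized volume $|D|$ is bounded below by a positive constant.

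The section of $U_{i+1}^+$ is $\{x:B(x)\subset S\}$. It avoids $(1-h)D+h\mathcal Q$, a subset of $\mathcal Q$ that contains $D$. By the Brunn–Minkowski inequality,
$$|(1-h)D+h\mathcal Q|\ge|D|^{1-h}\ge|D|+h|D|\,|S|.$$
The density bounds and Fubini's theorem now give $\mathbb P(U_{i+1}^+)\le(1-\gamma r)\mathbb P(U_i^+)$. The same holds for $U_i^-$. Outside $U_N^+\cup U_N^-$, the function $f$ vanishes somewhere on the convex set $\prod_lB(x_l)$. This proves (6.1).

Take $w=m\lceil1/r\rceil$. By simplicity of the spectrum, both gaps in Lemma 5 occur with probability tending to one as $r\to0$. Condition on the two outer windows, and apply (6.1) to the middle one. It follows that $\mathcal P_{3r}([0,3w])$ is $k$-flexible with probability bounded away from zero.

Lemma 4 therefore applies with $d=1$ for every $k<n$, and Corollary 1 gives $\Lambda(\psi)=\bar\lambda_n$. The remaining assertion of (a) follows from (3.2).

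*Part (b).* Call a matrix *positive* if all its entries are positive. By (∗), the law of $\Phi(w,0)$ dominates a fixed multiple of the law of $P_2\Phi(w-m,m)P_1$, where $P_1,P_2$ have law $\varpi$ and the three factors are independent.

This last matrix has a law invariant under rotations on both sides, and its ratio $\mathfrak s_2/\mathfrak s_1$ tends to zero in probability as $w\to\infty$. After normalization, it therefore converges in law to $u_2u_1^T$, with $u_1,u_2$ independent uniform unit vectors. Hence there is $\gamma_1>0$ such that $\Phi(w,0)$ is positive with probability at least $2\gamma_1$ for all large $w$.

An entry $f$ of $X_{w-1}\cdots X_0$ is affine in each of the $n^2w$ entries of the factors. Let $U_i\subset\mathbb R^{n^2w}$ be the set where $f$ stays positive when each of the first $i$ variables moves by at most $h$. On a line parallel to the next coordinate axis, $U_i$ is an intersection of convex sets, so it is an interval. Passing to $U_{i+1}$ removes length at most $2h$ from this interval. Since each $X_j$ has a bounded density with bounded support,
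$$\mathbb P(U_i\setminus U_{i+1})=O(h),$$
uniformly in $i$ and $w$.

Elements of $\mathcal P_r([0,w])$ arise by moving the entries of the factors by $O(r)$. Sum the last estimate over $i$ and over the $n^2$ choices of $f$. We obtain $\epsilon_0>0$ such that, for large $w$,
$$\mathbb P\big(\text{all elements of }\mathcal P_{\epsilon_0/w}([0,w])\text{ are positive}\big)\ge\gamma_1.\tag{6.2}$$

Fix an integer $R\ge2$. For large $i$, divide $J_i=[R^i,R^{i+1}]$ into
$$N_i=\lfloor\log i/\log(1/\gamma_1)\rfloor$$
windows whose lengths differ by at most one. Call $J_i$ *good* if the event in (6.2) occurs on each of them. The events that $J_i$ is good are independent and have probability at least $\gamma_1^{N_i}\ge1/i$. So almost surely, for every $R$, infinitely many $J_i$ are good.

Now let $\|L\|=o(\psi)$. The profile
$$\rho(t)=\max\Big\{\sup_{u\ge t}\|L(u)\|,\ \frac1{1+t}\Big\}$$
is also $o(\psi)$, so $\rho(R^i)=o(N_i/R^{i+1})$. By Lemma 1(a), for every $c$ and all large $i$, each of the $N_i$ windows $J$ satisfies $\mathcal S_c(J)\subset\mathcal P_{\epsilon_0/|J|}(J)$.

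Products of positive matrices are positive. Thus the good $J_i$ form a $1$-rigid long sequence for $\rho$, with $v=\xi=e_1$. Along it, Theorem 1 and (2.1) give
$$\begin{aligned}\log\|\Phi_L(R^{i+1},0)\|&\ge\log\|\Phi_L(R^{i+1},R^i)\|-\log\|\Phi_L(0,R^i)\|\\&\ge\big(\lambda_1(R-1)-a-1-o(1)\big)R^i .\end{aligned}$$
Divide by $R^{i+1}$, and let $i\to\infty$ and then $R\to\infty$. ∎

### 6.3. Diagonal modes: a staircase

Let $A_j=\operatorname{diag}(a_1(j),\dots,a_n(j))$, where the entries have means $\lambda_1>\dots>\lambda_n$. For $k<n$, put
$$\kappa_k=\sup\{\theta>0:\ \mathbb Ee^{\theta(a_l-a_i)}<1\text{ for all }i\le k<l\}\in(0,\infty],\qquad p_k=\frac1{2\kappa_k},$$
and set $p_n=0$.

The exponent $2\kappa$ also governs the Derrida–Hilhorst singularity for a constant small coupling [7, 8]. Exchanging two axes by two small shears during an unlikely stretch is the mechanism of the Bocker–Viana example [6].

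**Theorem 4.** *For these diagonal plants, the following holds almost surely, for every sensor and every $p>0$ outside $\{p_1,\dots,p_{n-1}\}$. If $k$ is the least index with $p_k<p$, then*
$$\Lambda\big((1+t)^{-p}\big)=\inf\{\chi(L):\ \|L(t)\|=O(t^{-p})\}=\bar\lambda_k .$$

*Proof.* By Corollary 1, it suffices to prove two statements for each $k<n$: if $p<p_k$, no long sequence is $k$-rigid; if $p>p_k$, every admissible gain has $\chi(L)\ge\bar\lambda_k$. The lower bound for $k=n$ is (3.2). By monotonicity, it is enough to treat countably many $p$.

*The case $p<p_k$.* Put $\kappa=\kappa_k$, and choose $i\le k<l$ with $\mathbb Ee^{\kappa(a_l-a_i)}=1$. Let $V$ be the random walk with steps $a_l-a_i$, and let $\tau$ be its first passage above $x=2\log(1/r)$. Put $w=\lceil bx\rceil$, with $b$ large.

Under the law $\tilde{\mathbb P}$ tilted by $e^{\kappa(a_l-a_i)}$, the walk has positive drift and bounded overshoot. Hence, for small $r$,
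$$\mathbb P(\tau\le w)=\tilde{\mathbb E}\big[e^{-\kappa V_\tau};\ \tau\le w\big]\ge\gamma r^{2\kappa}.$$
On this event, shear $e_i$ to $e_i+re_l$ at the start. At time $\tau$ the resulting vector is parallel to $e_l+r'e_i$ with $0<r'\le r$. A second shear makes it parallel to $e_l$.

Use this construction in the middle window of Lemma 5. If $b$ is large, then with probability tending to one the outer matrices have $r$-gaps, $E(P)=\operatorname{span}(e_1,\dots,e_k)$, and $F(Q)=\operatorname{span}(e_{k+1},\dots,e_n)$. Since $w=O(\log(1/r))$, Lemma 4 applies with any $d\in(2\kappa,1/p)$.

*The case $p>p_k$.* Choose $p'\in(p_k,p)$ and $\theta<\kappa_k$ with $2p'\theta>1$, and put $r_j=j^{-p'}$. Index the standard basis of $\wedge^k\mathbb R^n$ by $k$-element sets $S$. Let $S_*=\{1,\dots,k\}$ and
$$\zeta_S(j)=\sum_{l\in S}a_l(j)-\sum_{i\in S_*}a_i(j).$$

An *excursion* from $u$ to $t\ge u+2$ is a sequence $S_u,\dots,S_t$ that equals $S_*$ exactly at its endpoints. Its *depth* is $\max_j|S_j\setminus S_*|$, and its *weight* is
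$$\prod_{j=u}^{t-1}r_j^{h_j}e^{\zeta_{S_{j+1}}(j)},\qquad h_j=|S_{j+1}\setminus S_j|.$$
Let $W(u,t)$ be the total weight of these excursions, and $W_q(u,t)$ the part coming from depth $q$.

If $0<|S\setminus S_*|\le q$, then $\zeta_S$ is a sum of at most $q$ differences $a_l-a_i$ with $i\le k<l$. Hölder's inequality gives $\beta\in(0,1)$, independent of $S$ and $q\le k$, with $\|e^{\zeta_S}\|_{L^{\theta/q}}\le e^{-4\beta}$.

For $\alpha=\min(1,\theta/q)$, the functional $\|\cdot\|_{L^{\theta/q}}^\alpha$ is subadditive. An excursion of depth $q$ has $\sum h_j\ge2q$. If $u\ge s_0$, it follows that $\prod r_j^{h_j}\le(r_u/r_{s_0})^{2q}\prod r_{s_0}^{h_j}$. By independence,
$$\|W_q(u,t)\|_{L^{\theta/q}}^\alpha\le(r_u/r_{s_0})^{2q\alpha}\,(1+2^nr_{s_0}^\alpha)^{t-u}\,e^{-4\alpha\beta(t-u-1)}.$$
Fix $s_0$ so that $1+2^nr_{s_0}^\alpha\le e^{\alpha\beta}$ for all $q$, and put
$$\Sigma_t=\sum_{u=s_0}^{t-2}e^{2\beta(t-u)}W(u,t).$$
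The depth-$q$ part of $\Sigma_t$ has $L^{\theta/q}$ norm $O(r_t^{2q})$. Its moment of order $\theta/q$ is therefore $O(t^{-2p'\theta})$, which is summable. Hence $\Sigma_t\to0$ almost surely.

Let $\|L\|=O(t^{-p})$. Then $\Phi_L(j+1,j)=X_j(I+Z_j)$ with $\|Z_j\|=o(r_j)$. For large $j$, the diagonal entries of $\wedge^k(I+Z_j)$ are within $r_j$ of $1$. Its other entries $(S,S')$ have modulus at most $r_j^{|S\setminus S'|}$, because the corresponding minor has $|S\setminus S'|$ rows of size $O(\|Z_j\|)$.

Given $0<\epsilon<\beta$, choose $s\ge s_0$ from which on these bounds hold and $r_t,\Sigma_t\le\epsilon/4$. Let $y_t$ be the $(S_*,S_*)$ entry of $\wedge^k\Phi_L(t,s)$, divided by that of $\wedge^k\Phi(t,s)$. Expand the matrix product, and group the paths by their last visit to $S_*$ before time $t$. This gives
$$|y_t|\ge(1-\epsilon/4)|y_{t-1}|-\sum_{u=s}^{t-2}e^{\epsilon(t-u)}W(u,t)|y_u| .$$
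By induction, $|y_t|\ge e^{-\epsilon}|y_{t-1}|$. Indeed, the earlier inequalities give $|y_u|\le e^{\epsilon(t-u)}|y_{t-1}|$, so the sum is at most $\Sigma_t|y_{t-1}|$, and $1-\epsilon/2\ge e^{-\epsilon}$.

The law of large numbers now gives $k\chi(L)\ge k\bar\lambda_k-\epsilon$, and $\epsilon$ is arbitrary. ∎

**Example 2.** Let $A_j=\operatorname{diag}(2,-3)$ with probability $\frac23$ and $A_j=\operatorname{diag}(-3,2)$ otherwise. Both modes are observable from $C=(1\ \ 1)$, so this is a sensor. Here
$$\lambda_1=\tfrac13,\qquad\bar\lambda_2=-\tfrac12,\qquad p_1=\frac5{2\log2}=3.6067\ldots$$
Almost surely, for every $p<p_1$, gains $O(t^{-p})$ detect the plant with any decay rate below $\frac12$. For $p>p_1$, every such gain leaves an error exponent of at least $\frac13$.

## 7. Consequence of duality: stabilization by fading feedback

Consider $\dot x=A(t)x+B(t)u$ with the feedback $u=-L(t)x$. Now let $\Phi_L$ be the transition matrix of $A-BL$. In (H1), (H2) and the definition of a sensor, replace $C$ by $B$ and replace $M(s,t)$ by the controllability Gramian
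$$\int_s^t\hat B(u)\hat B(u)^T\,du,\qquad\hat B(u)=\Phi(s,u)B(u).$$

**Theorem 5.** *With these replacements, Theorems 1–4, Proposition 1 and Corollary 1 remain true, with stabilizability in place of detectability. In particular, if both $(A,B)$ and $(A,C)$ satisfy (H1)–(H2), then exponentially fading controllers and exponentially fading observers have the same optimal exponent.*

*Proof.* Apart from norm bounds, the form of the feedback was used only through Lemma 1. That lemma holds with (2.2) replaced by
$$\Phi_L(t,s)=\Phi(t,s)\Big(I+\int_s^t\hat BG\Big).$$
For (a), take $G(u)=-L(u)\Phi_L(u,s)$. For (b), put $V(u)=I+\int_s^u\hat BG$ and $L(u)=-G(u)V(u)^{-1}\Phi(s,u)$; then $\Phi(u,s)V(u)$ solves the closed-loop equation. For (c), take $G=\hat B^T\big(\int_s^t\hat B\hat B^T\big)^{-1}Z$.

In Step 2 of Theorem 1, multiply $G_i$ by $I+\operatorname{diag}z_i$ on the right, so that each variable affects one column. All other arguments are unchanged. ∎
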